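\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\ve}{\varepsilon}

\title{Noise or adaptation? Three generic inputs identify the mechanism
of up and down states in a hybrid population model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up and down states of a neural population may end because slow adaptation
drifts to a threshold, or because noise pushes the population out of a
stable state. We determine how many input levels are needed for the
durations of the states to tell these mechanisms apart in a stochastic
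hybrid model. The model has one adaptation variable, with unknown nonlinear
kinetics and noise amplitude in each state. Tonic input moves the switching
thresholds and leaves the kinetics unchanged. We assume the kinetics are
confining, as linear relaxation is. At one input, every such population has
a twin whose two states are both stable, with arbitrarily high barriers, and
whose transitions have exactly the same law. Two inputs can also leave the
mechanism undecided, on an open set of input pairs. Our main theorem is that
three generic inputs suffice: their duration distributions determine the
thresholds and the dynamics in each state, up to a change of coordinate.
Finally, we bound the skewness of the duration of any state that has no
equilibrium. Such a state cannot have exponential durations, or gamma
durations with coefficient of variation below one.
\end{abstract}

\section{Introduction}
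\label{intro}

During deep sleep and anesthesia, and in slice preparations, cortical
networks alternate between active {\em up} states and silent {\em down}
states \citep{steriade93,sanchez00}. There are two standard explanations. In
the first, a slow negative feedback builds during each up state and recovers
during each down state, so the network is an oscillator and noise only
jitters its transitions \citep{compte03}. In the second, the states are
attractors \citep{cossart03}, and fluctuations are needed to leave them
\citep{holcman06}. The same alternatives arise in perceptual rivalry
\citep{moreno07}.

The slow variable is rarely recorded, so much of the evidence comes from the
durations of the states. Typically, one fixes a parametric model and asks in
which of its regimes the simulated durations resemble the data
\citep{shpiro09,jercog17,levenstein19}. \citet{mk15} reduced an adapting
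population to a stochastic hybrid system, in which each duration is a first
passage time of the adaptation variable. They computed how the mean durations
depend on input and noise, and pointed to the relative roles of noise and
deterministic feedback as an open question. Conclusions drawn in this way
depend on the form assumed for the unobserved kinetics. This raises a prior
question: do durations determine the mechanism when the kinetics are unknown?

Mathematically, this is an inverse first passage problem. The closest work is
that of \citet{bal04}, who connected it to inverse Sturm--Liouville theory.
They showed that one exit time distribution on a bounded domain determines
the drift or the diffusion coefficient only when the coefficients are already
known on at least half of the domain. \citet{fok10} found numerically that
several distributions improve the reconstruction. A related result is that a
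potential on an interval is determined by the Dirichlet spectra of the
interval and of two complementary subintervals, provided these spectra are
disjoint \citep{pivovarchik99,gs99}. Up and down states pose a different
problem. Changing the input moves both ends of the passage by unknown
amounts, and neither the coefficients nor the spectra between the thresholds
are given. We know of no earlier uniqueness theorem for such data.

In this paper, we answer the question for the hybrid model with general
confining kinetics. One input never establishes that a population is an
oscillator (Theorem \ref{one}). Two inputs can fail as well, even when chosen
generically (Theorem \ref{two}). Three generic inputs determine the dynamics
of each state, and hence its mechanism (Theorem \ref{three}). The proof uses
a particular feature of the model of \citet{mk15}: input moves the thresholds
along one fixed diffusion. As a result, the Laplace transforms of all the
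durations are fractional linear functions of a single Weyl function. That
function has too many poles to satisfy an algebraic equation whose
coefficients come from bounded intervals. This forces two models with the
same data to differ only by exchanges of eigenvalues among the inputs. Such
exchanges can balance between two inputs, but generically not among three.

Section \ref{model} sets up the model, and section \ref{durations} describes
its duration distributions. We construct indistinguishable populations in
section \ref{twins}. The main theorem is proved in section \ref{identify},
where we also apply it to the linear model and to estimation from samples. In
section \ref{skew}, we show that one input can still give one-sided evidence,
since three moments of the duration can reveal an equilibrium
(Theorem \ref{moment}).

\section{Adapting neural populations: linear and unknown kinetics}
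\label{model}

{\bf Hybrid population model.} With a Heaviside firing rate $H$ and fast
activity, the model of \citet[section 5]{mk15} is
\begin{align}
u = H(\alpha u + I - a), \qquad
\d a = (-a+\phi u)\,\d t/\tau + \sigma\,\d W. \label{linear}
\end{align}
Here $u\in\{0,1\}$ is the activity, $a$ is the adaptation, $I$ is the tonic
input, and $W$ is a standard Brownian motion. An up state begins when $a$
falls to $I$ and ends when $a$ rises to $I+\alpha$. The noise-free system
oscillates when $0<I<\phi-\alpha$.

{\bf Model with unknown kinetics.} We keep the switching rule and let
\begin{align}
\d a = F_u(a)\,\d t + \sigma_u(a)\circ \d W. \label{general}
\end{align}
An up state begins at $a_-(I)$ and ends at $a_+(I)>a_-(I)$, where both
thresholds are strictly increasing in $I$. The functions $F_0,F_1$ are
locally Lipschitz, and $\sigma_0,\sigma_1$ are smooth, positive and bounded.
These four functions do not depend on $I$. They are unknown, as are the
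thresholds, and only $u(t)$ is observed. By the strong Markov property,
successive durations are independent. Thus, from the first transition
onward, the law of the record at a fixed input is specified by the two
duration distributions.

{\bf Reduction to a single state.} Put $X=\pm\int_0^a \d a'/\sigma_u(a')$ and
$b(X)=\pm F_u(a)/\sigma_u(a)$, with the upper sign in the up state and the
lower sign in the down state. In either state,
\begin{align}
\d X = b(X)\,\d t+\d W. \label{sde}
\end{align}
At input $I_j$, $j=1,\dots,k$, the duration $T_j$ is the passage time of
(\ref{sde}) from an entry threshold $x_j$ to an exit threshold $y_j>x_j$.
Write
\begin{align*}
B(z)=\int_0^z b, \qquad q=b^2+b', \qquad y_*=\max_j y_j .
\end{align*}
The durations are almost surely finite exactly when
$\int_{-\infty}^0\e^{-2B}=\infty$. A {\em state model} is a locally Lipschitz
drift $b$ with this property, together with $k$ intervals $[x_j,y_j]$. Values
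of $b$ to the right of $y_*$ play no role.

Two state models are {\em twins} if their durations have the same law at each
of the $k$ inputs. They are {\em equivalent} if a single translation carries
the thresholds and the drift on $(-\infty,y_*]$ of one to those of the other.
For (\ref{general}), equivalence means that the dynamics in that state agree
after a change of the unobserved coordinate $a$.

A state is {\em adaptation-driven} at input $I_j$ if $b>0$ on $[x_j,y_j]$, so
that it would end without noise. Otherwise it is {\em noise-driven}. This
distinction is preserved by equivalence.

{\bf Confining kinetics.} We call a state model {\em confining} if
$\int_{-\infty}^0\e^{2B}<\infty$ and the operator $-\d^2/\d z^2+q$ on
$(-\infty,0]$, with a Dirichlet condition at $0$, has discrete spectrum. It is
enough that $b(z)\to+\infty$ as $z\to-\infty$. Indeed, for a real test
function $f$ supported in $(-\infty,-R)$,
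\begin{align}
\int (f'^2+qf^2)=\|f'-bf\|^2, \qquad
\|f\|\,\|f'-bf\|\ge\int bf^2\ge \|f\|^2\inf_{z<-R}b(z). \label{form}
\end{align}
The bottom of the spectrum on $(-\infty,-R)$ therefore tends to infinity, so
there is no essential spectrum. Both states of (\ref{linear}) are confining.

\section{Distributions of up/down state durations}
\label{durations}

We describe the durations through the equation
\begin{align}
-\psi''+q\psi=\lambda\psi. \label{sl}
\end{align}
Let $S(p,z;\lambda)$ be the solution with value $0$ and slope $1$ at $z=p$.
Let $\mc{E}$ be the ring of entire functions of $\lambda$ that are bounded by
$K\exp(K|\lambda|^{1/2})$ for some $K$, and let $\mc{K}$ be its field of
quotients. We use the following standard facts \citep[chapter 9]{teschl14}.

\begin{enumerate}
\item[(S1)] For initial data independent of $\lambda$, the value and slope of
a solution at any fixed point belong to $\mc{E}$. For $x<y$, the zeros of
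$S(x,y;\cdot)$ are simple, and they are the Dirichlet eigenvalues of $[x,y]$.
They are positive by the identity in (\ref{form}), and the number below $r$
is asymptotic to $(y-x)\sqrt r/\pi$. Also,
$S(x,y;-\omega^2)\sim\e^{\omega(y-x)}/(2\omega)$ as $\omega\to\infty$.

\item[(S2)] The operator is bounded below, so it is limit point at $-\infty$
(the Hartman--Rellich theorem; see \citealp{clark03}). For
$\lambda\notin[0,\infty)$ there is, up to a factor, one solution
$\psi_\lambda$ that is square integrable at $-\infty$. For $\lambda<0$ it can
be taken positive, and it is a $C^1_{\rm loc}$ limit of positive multiples of
$S(-R,\cdot\,;\lambda)$ as $R\to\infty$.

\item[(S3)] The Weyl function
$m_y(\lambda)=\psi_\lambda'(y)/\psi_\lambda(y)$ is analytic off $[0,\infty)$,
and $m_y(-\omega^2)=\omega+o(1)$ locally uniformly in $y$. Stieltjes
inversion of $-m_y$ gives the Dirichlet spectral measure of $(-\infty,y]$.
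This measure determines $q(y+z)$ for almost every $z\le0$
\citep{marchenko50,borg52}.

\item[(S4)] The spectrum on $(-\infty,y]$ is discrete exactly when $m_y$ is
meromorphic on $\C$, and this property does not depend on $y$. In that case,
the poles of $m_y$ are the eigenvalues, and every nonzero real solution of
(\ref{sl}) has finitely many zeros in $(-\infty,y]$.
\end{enumerate}

\begin{lemma}\label{laplace}
The passage time $T$ from $x$ to $y>x$ in a state model satisfies
\begin{align}
\E\,\e^{\lambda T/2}=\e^{B(y)-B(x)}g(\lambda), \qquad
g(\lambda)=\frac{\psi_\lambda(x)}{\psi_\lambda(y)}, \qquad \lambda<0.
\label{lt}
\end{align}
The law of $T$ determines $y-x$, $B(y)-B(x)$, and $g$.
\end{lemma}

\begin{proof}
The function $\varphi=\e^{-B}S(-R,\cdot\,;\lambda)$ solves
$\varphi''+2b\varphi'+\lambda\varphi=0$ and vanishes at $-R$. By optional
stopping, $\varphi(x)/\varphi(y)$ is the expectation of $\e^{\lambda T/2}$ on
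the event that $y$ is reached before $-R$. Letting $R\to\infty$ gives
(\ref{lt}). Since $g=\exp(-\int_x^y m_z\,\d z)$, (S3) gives
\begin{align*}
\ln\E\,\e^{-\omega^2T/2}=-\omega(y-x)+B(y)-B(x)+o(1).
\end{align*}
This determines the two constants, and (\ref{lt}) then determines $g$.
\end{proof}

We set $\psi_0=\e^B$ and normalize $\psi_\lambda(y_*)=\psi_0(y_*)$. Passage
times are finite, so (\ref{lt}) shows that $\psi_\lambda$ is continuous in
$\lambda\le0$. The continuity holds in $C^1_{\rm loc}$, since these functions
solve (\ref{sl}).

Write $S=S(x,y;\lambda)$ and $C=\partial_yS(x,y;\lambda)$. Constancy of the
Wronskian shows that every solution $\psi$ of (\ref{sl}) obeys
\begin{align}
\psi(x)=C\psi(y)-S\psi'(y), \qquad\text{and so}\qquad g=C-Sm_y.
\label{transfer}
\end{align}
The functions $C$ and $S$ depend only on the kinetics between the thresholds,
while $m_y$ also reflects arbitrarily long excursions behind the entry point.
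The next lemma will let us separate the two. Counting zeros of entire
functions is a familiar device in inverse spectral theory
\citep{hochstadt78}.

\begin{lemma}\label{transc}
In a confining state model, $m_0$ satisfies no nonzero polynomial equation
with coefficients in $\mc{K}$.
\end{lemma}

\begin{proof}
After clearing denominators, suppose $\sum_{i=0}^d f_im_0^i=0$ with
$f_i\in\mc{E}$, $f_d\not\equiv0$ and $d\ge1$. Dividing by $m_0^d$ shows that
$f_d$ vanishes at every pole of $m_0$. By Jensen's formula, the number $N(r)$
of poles below $r$ is $O(\sqrt r)$. On the other hand, the min--max principle
shows that $N(r)$ is at least the number of Dirichlet eigenvalues of $[-R,0]$
below $r$. Hence $\liminf N(r)/\sqrt r\ge R/\pi$ for every $R$, a
contradiction.
\end{proof}

\section{Distinct populations with identical durations}
\label{twins}

We now construct twins. The transformation below is classical. It is the
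second order transformation of \citet{crum55} when $\nu_1\ne\nu_2$, and double
commutation \citep{gt96} when $\chi_1=\chi_2$. We show that it preserves
passage time laws when the thresholds are zeros of the solutions used to
build it.

\begin{lemma}\label{darboux}
In a confining state model, let $\chi_1,\chi_2$ be real solutions of
(\ref{sl}) with $\lambda=\nu_1>0$ and $\lambda=\nu_2>0$. Suppose that
\begin{enumerate}
\item[(i)] for each $j$, one of $\chi_1,\chi_2$ vanishes at both $x_j$ and
$y_j$;
\item[(ii)] $\chi_1\chi_2>0$ on some half-line $(-\infty,z_*]$;
\item[(iii)] there is a function $w>0$ on $(-\infty,y_*]$ with
$w'=-\chi_1\chi_2$ and $\chi_1\chi_2'-\chi_1'\chi_2=(\nu_2-\nu_1)w$.
\end{enumerate}
Then there is a confining twin with the same thresholds, whose drift
$\tilde b$ is smooth if $b$ is. At every zero $p\le y_*$ of $\chi_1$,
\begin{align}
\tilde b(p)=b(p)-\frac{\chi_1'(p)\,[\chi_2'(p)-b(p)\chi_2(p)]}{\nu_2\,w(p)}.
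\label{newdrift}
\end{align}
The same formula with the indices exchanged holds at zeros of $\chi_2$.
\end{lemma}

\begin{proof}
For $\lambda\le0$, write $\psi=\psi_\lambda$ and define, on $(-\infty,y_*]$,
\begin{align}
V_i=\frac{\chi_i\psi'-\chi_i'\psi}{\nu_i-\lambda}, \qquad
\tilde\psi_\lambda=\psi+\frac{\chi_1V_2}{w}
=\rho\left(\psi+\frac{\chi_2V_1}{w}\right), \qquad
\rho=\frac{\nu_1-\lambda}{\nu_2-\lambda}>0. \label{newpsi}
\end{align}
Then $V_i'=\chi_i\psi$, and the two expressions for $\tilde\psi_\lambda$ agree
by (iii). Put $\eta=\chi_1/w$, $Q=\eta\chi_2$ and $\tilde q=q+2Q'$. From (iii),
\begin{align*}
Q'=\frac{2\chi_1'\chi_2}{w}+\nu_2-\nu_1+Q^2, \qquad
\eta''=\left(q-\nu_1+Q'+Q^2+\frac{2\chi_1'\chi_2}{w}\right)\eta
=(\tilde q-\nu_2)\eta .
\end{align*}
It follows that
\begin{align*}
\tilde\psi_\lambda''=(q-\lambda)\psi+\eta''V_2+2Q'\psi+(\nu_2-\lambda)\eta V_2
=(\tilde q-\lambda)\tilde\psi_\lambda .
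\end{align*}

We next show that $\tilde\psi_\lambda$ is positive. Changing the signs of both
$\chi_i$ if necessary, assume they are positive on $(-\infty,z_*]$. For
$f=S(-R,\cdot\,;\lambda)$, the Wronskian $\chi_if'-\chi_i'f$ is positive at
$-R$ and increasing on $[-R,z_*]$. Passing to the limit gives $V_i\ge0$ on
$(-\infty,z_*]$ for $\lambda<0$, and by continuity for $\lambda=0$. Thus
$\tilde\psi_\lambda>0$ on this half-line. By (i) and (\ref{newpsi}), we also
have $\tilde\psi_\lambda(y_*)>0$. Consider the set of $\lambda\le0$ for which
$\tilde\psi_\lambda>0$ throughout $[z_*,y_*]$. It contains all sufficiently
negative $\lambda$ by the maximum principle, and it is open. It is also
closed, because a nonnegative solution with an interior zero vanishes
identically. Hence it contains every $\lambda\le0$.

Multiplying the two expressions in (\ref{newpsi}) gives
\begin{align*}
\tilde\psi_\lambda^2/\rho=\psi^2+(V_1V_2/w)' .
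\end{align*}
Since $V_1V_2/w\ge0$ on $(-\infty,z_*]$, integration shows that
$\tilde\psi_\lambda$ is square integrable at $-\infty$. This includes
$\lambda=0$, because the original model is confining.

Define $\tilde b=\tilde\psi_0'/\tilde\psi_0$, extended beyond $y_*$ with the
same regularity. Then $\tilde b^2+\tilde b'=\tilde q$ on $(-\infty,y_*]$. The
Cauchy--Schwarz inequality gives
$\int_{-\infty}^{y_*}\tilde\psi_0^{-2}=\infty$, so this is a state model. The
functions $\tilde\psi_\lambda$ are its solutions from (S2). By (i) and
(\ref{newpsi}),
\begin{align*}
\frac{\tilde\psi_\lambda(x_j)}{\tilde\psi_\lambda(y_j)}
=\frac{\psi_\lambda(x_j)}{\psi_\lambda(y_j)}
\qquad\text{for all } j \text{ and all } \lambda\le0 .
\end{align*}
Lemma \ref{laplace} shows that the two models are twins. By (\ref{transfer}),
the new Weyl function at $y_j$ is meromorphic, so the twin is confining.
Finally, differentiating (\ref{newpsi}) in $z$ with $\lambda=0$ gives
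(\ref{newdrift}).
\end{proof}

\begin{theorem}[One input]\label{one}
Consider any confining state model with a single interval $[x,y]$, and let
$\Delta>0$. There is a confining twin with the same thresholds whose drift
$\tilde b$ has a stable equilibrium $z_0\in(x,y)$, with barrier height
\begin{align*}
-2\int_{z_0}^y\tilde b(z)\,\d z\ge\Delta .
\end{align*}
In particular, the twin is noise-driven. It is smooth if the original model is.
\end{theorem}

\begin{proof}
Let $\nu$ be the lowest Dirichlet eigenvalue of $[x,y]$, and let
$\chi=S(x,\cdot\,;\nu)$. Then $\chi>0$ on $(x,y)$ and $\chi'(y)<0$. For
$\ve>0$, apply Lemma \ref{darboux} with
\begin{align*}
\chi_1=\chi_2=\chi, \qquad w(z)=\ve^3+\int_z^y\chi^2 .
\end{align*}
Condition (ii) follows from (S4). With $\lambda=0$, we have
$V_2(y)=-\chi'(y)\psi_0(y)/\nu>0$. At $z=y-\ve$, the function $\chi$ is of
exact order $\ve$ and $w$ is of exact order $\ve^3$. Thus (\ref{newpsi}) gives
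$\tilde\psi_0(y-\ve)\to\infty$ as $\ve\to0$, while $\tilde\psi_0=\psi_0$ at $x$
and $y$. For small $\ve$, the potential $-2\ln\tilde\psi_0$ therefore attains
its minimum over $[x,y]$ at an interior point $z_0$. This is a stable
equilibrium, and its barrier $2\ln[\tilde\psi_0(z_0)/\psi_0(y)]$ tends to
infinity.
\end{proof}

We can apply Theorem \ref{one} to either state or to both, and return to the
variable $a$ with the original noise amplitudes. Every oscillator
(\ref{linear}) thus has excitable and bistable counterparts (\ref{general})
with the same thresholds, the same additive noise, and the same law of
transitions. No statistic of a record at that input distinguishes them,
however long the record is.

A second input need not remove the ambiguity. The next example is an up state
with additive noise $\sigma=1$ and thresholds $I$ and $I+1$.

\begin{theorem}[Two inputs]\label{two}
Let $b(z)=z^2+1/10$, which is confining and adaptation-driven at every input.
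There is a nonempty open interval $O$ with the following property. For any
distinct $x_1,x_2\in O$, the state model with intervals $[x_j,x_j+1]$ has a
smooth confining twin, with the same thresholds, that is noise-driven at both
inputs.
\end{theorem}

\begin{proof}
For $0<x<1/10$, let $\nu(x)$ be the lowest Dirichlet eigenvalue of $[x,x+1]$,
and let $\chi_x=S(x,\cdot\,;\nu(x))$. Both depend smoothly on $x$. On
$[x,x+1]$ we have $q<4$ and $q'\ge2$. Hence $\nu(x)<\pi^2+4<14$, and
\begin{align}
\nu'(x)=\frac{\int_x^{x+1}q'\chi_x^2}{\int_x^{x+1}\chi_x^2}\ge2,
\qquad\text{so}\qquad \frac{\nu'(x)}{\nu(x)}>\frac17>b(x). \label{gap}
\end{align}
If $\chi_x$ is square integrable at $-\infty$, then $\nu(x)$ is a Dirichlet
eigenvalue of $(-\infty,x]$. Each of these eigenvalues is nonincreasing in $x$,
while $\nu$ is strictly increasing. Thus we can choose $x_0$, outside a
countable set, so that $\chi=\chi_{x_0}$ is not square integrable at $-\infty$.

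For distinct $x_1,x_2$ near $x_0$, take $\chi_i=\chi_{x_i}$ and
$\nu_i=\nu(x_i)$, and put
\begin{align*}
w=\frac{\chi_1\chi_2'-\chi_1'\chi_2}{\nu_2-\nu_1}.
\end{align*}
Then $w'=-\chi_1\chi_2$. As $x_1,x_2\to x_0$, the function $w$ converges
locally uniformly to $w_0=(\chi\dot\chi'-\chi'\dot\chi)/\nu'(x_0)$, where
$\dot\chi=\partial_x\chi_x|_{x=x_0}$. The limit satisfies $w_0'=-\chi^2$.
Differentiating $\chi_x(x)=\chi_x(x+1)=0$ gives $\dot\chi=-\chi'$ at both
endpoints, so
\begin{align}
w_0(x_0)=\frac1{\nu'(x_0)}, \qquad
w_0(x_0+1)=\frac{\chi'(x_0+1)^2}{\nu'(x_0)}>0. \label{wzero}
\end{align}
Thus $w_0>0$ on $(-\infty,x_0+1+\delta]$ for some $\delta>0$.

There is a point $z_*<0$ such that $q>15$ on $(-\infty,z_*]$ and
$\chi(z_*)\chi'(z_*)<0$. Otherwise $\chi$ would be bounded on a left half-line
where $q-\nu>1$, and would decay exponentially. For $x_1,x_2$ close to $x_0$,
the values $\chi_i(z_*)$ and $\chi_i'(z_*)$ have the signs of $\chi(z_*)$ and
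$\chi'(z_*)$. By convexity, each $|\chi_i|$ grows to the left of $z_*$. Hence
(ii) holds, and $w\ge w(z_*)$ on $(-\infty,z_*]$. Together with the locally
uniform convergence, this proves (iii).

Lemma \ref{darboux} now provides a twin. By (\ref{newdrift}), (\ref{gap}) and
(\ref{wzero}),
\begin{align*}
\tilde b(x_i)\to b(x_0)-\frac{\nu'(x_0)}{\nu(x_0)}<0
\qquad\text{as } x_1,x_2\to x_0, \quad i=1,2.
\end{align*}
A small enough neighborhood $O$ of $x_0$ has the required property.
\end{proof}

\section{Identifying a population from three inputs}
\label{identify}

Both constructions used solutions that vanish at thresholds. We say that a
nonzero solution of (\ref{sl}) {\em fits} input $j$ if it vanishes at $x_j$ and
$y_j$. The $k$ inputs are {\em nonresonant} if every nonzero solution, for
every real $\lambda$, fits fewer than $k/2$ of them.

Each input is fitted by its own Dirichlet eigenfunctions, so one or two inputs
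are always resonant. Three inputs are nonresonant when no solution fits two of
them, and this is the generic case. Up to a factor, only countably many
solutions fit a given input, and each has countably many zeros. Since the
thresholds are strictly monotone in $I$, we may choose $I_1$ freely, then $I_2$
outside a countable set, and then $I_3$ outside a countable set. In particular,
three inputs drawn independently from a continuous distribution are almost
surely nonresonant for both states of any given population.

\begin{theorem}[Three inputs]\label{three}
Suppose a confining state model is observed at $k\ge3$ nonresonant inputs. Then
every twin is equivalent to it. Thus the $k$ duration distributions determine
all the thresholds and the drift on $(-\infty,y_*]$, up to one translation. In
particular, they determine whether the state is adaptation-driven or
noise-driven at each input.
\end{theorem}

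The twin is not assumed to be confining or nonresonant, and nothing is assumed
about the positions of its thresholds.

\begin{proof}
Mark the quantities of the twin with tildes, and write $S_j,C_j,g_j$ for the
functions in (\ref{transfer}) on $[x_j,y_j]$. Lemma \ref{laplace} gives
$\tilde g_j=g_j$ and $\tilde y_j-\tilde x_j=y_j-x_j$. By (S1),
\begin{align}
\tilde S_j(\lambda)/S_j(\lambda)\to1 \qquad\text{as } \lambda\to-\infty.
\label{ratioone}
\end{align}

{\em Step 1: one matrix relates the two models at all inputs.} Let $f_0,f_1$
solve (\ref{sl}) with data $(f,f')=(1,0)$ and $(0,1)$ at the origin. For a
point $p$, form the row vector $e_p=(f_0(p),f_1(p))\in\mc{E}^2$. The matrix with
rows $e_p,e_{p'}$ has determinant $S(p,p';\lambda)$. Let $M_j$ have rows
$e_{x_j},e_{y_j}$. Its determinant is $S_j$, so it is invertible over $\mc{K}$
and at each $\lambda<0$.

Since $\psi_\lambda$ is proportional to $f_0+m_0f_1$, the vector
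$M_j(1,m_0)^T$ is proportional to $(g_j,1)^T$. The same holds for the twin.
Therefore each matrix $N_j=\tilde M_j^{-1}M_j$ sends $(1,m_0)^T$ to a multiple
of $(1,\tilde m_0)^T$. It follows that $(1,m_0)^T$ is an eigenvector of
$P=N_1^{-1}N_j$, that is,
\begin{align*}
P_{12}m_0^2+(P_{11}-P_{22})m_0-P_{21}=0 .
\end{align*}
This holds for $\lambda<0$, and hence as an identity of meromorphic functions.
By Lemma \ref{transc}, all three coefficients vanish, so $P$ is a scalar
matrix. Thus $\tilde M_j=h_jM_jN_1^{-1}$ for some nonzero $h_j\in\mc{K}$.

Put $R_{ij}=h_ih_j/\det N_1$. Let $p\in\{x_i,y_i\}$ and $p'\in\{x_j,y_j\}$, and
let $\tilde p,\tilde p'$ be the corresponding thresholds of the twin. Taking
determinants of pairs of rows gives
\begin{align}
\tilde S(\tilde p,\tilde p';\lambda)=R_{ij}(\lambda)\,S(p,p';\lambda), \qquad
R_{ij}^2=R_{ii}R_{jj}, \qquad R_{jj}=\tilde S_j/S_j. \label{rankone}
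\end{align}

{\em Step 2: the factors $R_{ij}$ are constant.} Fix $\lambda_0\in\C$, and let
$r_j$ be the order of $R_{jj}$ at $\lambda_0$, counting poles negatively. The
zeros of $S_j$ and $\tilde S_j$ are simple, so $r_j\in\{-1,0,1\}$. The order of
$R_{ij}$ is the integer $(r_i+r_j)/2$. Hence either all $r_j$ vanish or all are
$\pm1$.

In the second case, let $J=\{j:r_j=-1\}$. If $J$ is nonempty, then $\lambda_0$
is real, and $R_{ij}$ has a pole there for all $i,j\in J$. Since $\tilde S$ is
entire, (\ref{rankone}) forces $S(p,p';\lambda_0)=0$ for all thresholds $p,p'$
of inputs in $J$. Fixing one such $p$, we see that $S(p,\cdot\,;\lambda_0)$ fits
every input in $J$. Nonresonance gives $|J|<k/2$, and so
\begin{align}
\sum_{j=1}^k r_j=k-2|J|>0. \label{majority}
\end{align}
This also holds if $J$ is empty.

The product $\Pi=\prod_jR_{jj}$ is therefore entire, and it vanishes wherever
any $R_{jj}$ has a zero or a pole. By Hadamard's theorem, each $S_j$ and
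$\tilde S_j$ is a constant times an absolutely convergent product of factors
$1-\lambda/\nu$ with $\nu>0$. After cancellation, the same is true of $\Pi$. If
any factor remained, $|\Pi(\lambda)|$ would tend to infinity as
$\lambda\to-\infty$, contrary to (\ref{ratioone}). Hence $S_j$ and $\tilde S_j$
have the same zeros. Using (\ref{ratioone}) again, we obtain
\begin{align}
\tilde S_j=S_j, \qquad R_{ij}\equiv\pm1. \label{equalS}
\end{align}

{\em Step 3: the spectral measures agree.} Fix $j$ and a zero $\lambda_0$ of
$S_j$. The solution $S(y_j,\cdot\,;\lambda_0)$ does not fit all the inputs. So
there is a threshold $p$, of some input $i$, with $S(p,y_j;\lambda_0)\ne0$.
Applying (\ref{transfer}) to the solution $S(p,\cdot\,;\lambda_0)$ gives
\begin{align*}
C_j(\lambda_0)=\frac{S(p,x_j;\lambda_0)}{S(p,y_j;\lambda_0)} .
\end{align*}
The same formula holds for the twin, with numerator and denominator both
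multiplied by $R_{ij}=\pm1$. Thus $\tilde C_j=C_j$ at every zero of $S_j$. By
(\ref{transfer}) and (\ref{equalS}),
\begin{align*}
\tilde m_{\tilde y_j}-m_{y_j}=\frac{\tilde C_j-C_j}{S_j}.
\end{align*}
The right side is entire and real on the real axis, so Stieltjes inversion
yields the same spectral measure in both models.

{\em Step 4: recovering the drift.} By (S3),
$\tilde q(\tilde y_j+z)=q(y_j+z)$ for almost every $z\le0$ and every $j$. If two
of the shifts $\tilde y_j-y_j$ differed, $q$ would be periodic, and hence
bounded, on a left half-line. This is impossible when the spectrum is discrete.
After one translation, the models therefore have the same thresholds and the
same $q$ on $(-\infty,y_*]$. They then have the same functions
$\psi_\lambda/\psi_\lambda(y_*)$ for $\lambda<0$. Letting $\lambda\to0$ gives the
same $B-B(y_*)$, and so the same drift.
\end{proof}

Inequality (\ref{majority}) explains the number three. With two inputs, the
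patterns $(r_1,r_2)=(-1,1)$ and $(1,-1)$ leave no trace in $\Pi$, so the inputs
can trade eigenvalues. This is what happens in Theorem \ref{two}. With three
nonresonant inputs, removing an eigenvalue from one interval adds it to both of
the others, and nothing can compensate for the surplus.

Some restriction on the inputs is needed for every $k$. Suppose $b$ is constant
on an interval containing all the thresholds, and their differences are
rational. Then one sine function fits every input. The construction of
Theorem \ref{one}, with $y=y_*$, gives inequivalent twins.

If the noise is known to be additive and the thresholds are $I$ and $I+\alpha$,
the freedom to change coordinates disappears. The relation
$|x_2-x_1|=|I_2-I_1|/\sigma$ gives $\sigma$, and then $\alpha$ and $F_u$ are
determined in their original units, over the range that $a$ can visit in state
$u$. For the linear model, nonresonance can be checked explicitly.

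\begin{corollary}\label{explicit}
In the model (\ref{linear}), suppose
\begin{align*}
0<I_1<I_2<I_3<\phi-\alpha, \qquad I_3-I_1\le\sqrt3\,\pi\sigma^2\tau/\phi .
\end{align*}
Any population (\ref{general}) with the same duration distributions at these
inputs is equivalent to (\ref{linear}) in each state. In particular, it
oscillates without noise at all three inputs.
\end{corollary}

\begin{proof}
Use $X=(a-\phi)/\sigma$ in the up state and $X=-a/\sigma$ in the down state. In
both cases $q(z)=z^2/\tau^2-1/\tau$, and all thresholds lie in
$(-\phi/\sigma,0)$. Between the extreme thresholds, $q$ is strictly decreasing
and $\max q-\min q<\phi^2/(\sigma\tau)^2$.

The entry thresholds of two inputs bound an interval of length
$d=|I_i-I_j|/\sigma$. Their exit thresholds bound a translate of it to the
right. Let $\mu_n$ and $\mu_n'$ be the respective Dirichlet eigenvalues. Our
assumption gives $3\pi^2/d^2\ge\phi^2/(\sigma\tau)^2$, so
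\begin{align*}
\mu_n'<\mu_n\le\frac{n^2\pi^2}{d^2}+\max q
<\frac{(n+1)^2\pi^2}{d^2}+\min q\le\mu_{n+1}' .
\end{align*}
The two spectra are disjoint, so no solution fits both inputs.
Theorem \ref{three} applies.
\end{proof}

For example, take the parameters of Fig.~5B of \citet{mk15}: $\alpha=0.5$,
$\phi=1$, $\tau=50$ and $\sigma=0.02$. The durations at $I=0.2$ are exactly those
of a bistable population. The durations at $I=0.2$, $0.25$ and $0.3$ together
exclude every inequivalent model of the form (\ref{general}).

Uniqueness also leads to a consistent procedure for sampled durations.

\begin{corollary}\label{estimate}
Suppose $b(z)\to+\infty$ as $z\to-\infty$, $|b'|$ grows at most polynomially,
and three inputs are nonresonant. Translate so that $y_*=0$. There is an
estimator, using only $n$ durations from each input, that converges almost
surely to the thresholds and, locally uniformly on $(-\infty,0]$, to $b$. It
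eventually assigns the correct mechanism to each input for which
$\min_{[x_j,y_j]}b\ne0$.
\end{corollary}

\begin{proof}
Let $\mc{M}_N$ consist of the state models with $y_*=0$,
$-N\le x_j\le y_j-1/N$, $|b|+|b'|\le N(1+|z|)^N$ almost everywhere on
$(-\infty,0]$, and $b\ge0$ on $(-\infty,-N]$. These sets increase with $N$, and
one of them contains the true model. Each is compact under convergence of
thresholds and locally uniform convergence of drifts.

The duration laws depend continuously on the model in $\mc{M}_N$. Indeed,
solutions of (\ref{sde}) driven by the same Brownian motion converge, and a path
almost surely crosses a threshold immediately after reaching it. The laws have
no atoms, so their distribution functions converge uniformly.

Fix a dense sequence in each $\mc{M}_N$. Choose the least $N$ for which a member
of this sequence matches all three empirical distribution functions uniformly
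within $n^{-1/3}$, and return the first such member. If there is none, return a
fixed model. By the Dvoretzky--Kiefer--Wolfowitz inequality and the
Borel--Cantelli lemma, the true model eventually matches within $n^{-1/3}/2$.
The estimates then remain in one $\mc{M}_N$. Every limit point is a twin of the
true model, and equals it by Theorem \ref{three}. Hence the estimates converge,
as do the minima of their drifts between the thresholds.
\end{proof}

\section{Impact of equilibria on the skewness of durations}
\label{skew}

By Theorem \ref{one}, a single input cannot show that a confining state has no
equilibrium. It can sometimes show that there is one. Let
$\kappa_1,\kappa_2,\kappa_3$ be the cumulants of the duration. Its coefficient
of variation is $v=\kappa_2^{1/2}/\kappa_1$, and its skewness is
$\gamma=\kappa_3/\kappa_2^{3/2}$.

\begin{theorem}\label{moment}
Suppose $b\ge0$ on $(-\infty,y]$, and the passage time from $x<y$ to $y$ has a
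finite third moment. Then
\begin{align}
\frac{\gamma}{v}\ge\max\left\{\frac95,\ \frac{37}{16}-\frac3{10}v^2\right\}.
\label{test}
\end{align}
In particular, $\gamma>2v$ whenever $v\le1$.
\end{theorem}

\begin{proof}
Add a reflecting barrier at $-R<x$. The resulting passage time is at most the
original one and converges to it as $R\to\infty$. By dominated convergence, it
suffices to treat the reflected process.

Now $\E\,\e^{-sT}=\exp(-\int_x^y f\,\d z)$, where $f'+f^2+2bf=2s$ and $f(-R)=0$.
Expanding $f=c_1s-c_2s^2/2+c_3s^3/6-\cdots$ gives $\kappa_i=\int_x^yc_i\,\d z$,
with $c_i(-R)=0$ and
\begin{align*}
c_1'=2-2bc_1, \qquad c_2'=2c_1^2-2bc_2, \qquad c_3'=6c_1c_2-2bc_3 .
\end{align*}
Each $c_i$ is positive on $(-R,y]$, and is of exact order $(z+R)^{2i-1}$ near
$-R$. Since $b\ge0$, the identity
\begin{align*}
(3c_2-c_1^3)'=-2b(3c_2-c_1^3)+4bc_1^3
\end{align*}
gives $3c_2\ge c_1^3$. Define $U=3c_2/(4c_1)$ and $A=5c_3/(12c_2)$. Introduce a
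variable $\zeta$ by $\d\zeta=c_1\,\d z$, and let a dot denote $\d/\d\zeta$. Then
\begin{align}
\dot U=\frac32\left(1-\frac{c_2}{c_1^3}\right)\le1, \qquad
\dot A=\frac52-\frac{3A}{2U}. \label{UA}
\end{align}
Both $U$ and $A$ tend to zero at $-R$, and $\dot A>\dot U$ wherever $A<U$. Hence
$A\ge U$. Integrating over the range of $\zeta$ that corresponds to $[x,y]$,
\begin{align}
\kappa_1=\int\d\zeta, \qquad \kappa_2=\frac43\int U\,\d\zeta, \qquad
\kappa_3=\frac{16}5\int AU\,\d\zeta . \label{cumulants}
\end{align}
Since $\gamma/v=\kappa_1\kappa_3/\kappa_2^2$, the Cauchy--Schwarz inequality gives
the first bound in (\ref{test}).

For the second, put $\delta=1/64$. Let $p(A)=(1-A)^2(A-\delta)$ on $[\delta,1]$
and $p=0$ elsewhere, and set $G(A)=p(A)/A$. We claim that, for $0\le U\le A$,
\begin{align}
G(A)+\left(\tfrac52U-\tfrac32A\right)G'(A)\le3AU-(4+2\delta)U+1+2\delta,
\label{calib}
\end{align}
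where we take $G'(\delta)=0$. Both sides are affine in $U$, so we check the
endpoints. At $U=A$, the right side is $(1-A)(1+2\delta-3A)$. This equals the
left side, $p'(A)$, for $A\in(\delta,1)$, and is nonnegative elsewhere. At $U=0$,
only $A\in(\delta,1)$ needs checking, and (\ref{calib}) reduces to
\begin{align*}
(1+\delta/2)A^2-2A^3\le5\delta/2 .
\end{align*}
The left side is at most $(1+\delta/2)^3/27<0.038$, while $5\delta/2>0.039$. This
proves the claim.

By (\ref{UA}), the derivative of $UG(A)$ with respect to $\zeta$ is almost
everywhere at most the left side of (\ref{calib}). Moreover,
$0\le UG(A)\le\max p=4(1-\delta)^3/27$. Integrating and using (\ref{cumulants}),
\begin{align*}
\frac{15}{16}\kappa_3-\frac32(2+\delta)\kappa_2+(1+2\delta)\kappa_1
\ge-\frac4{27}(1-\delta)^3 .
\end{align*}
Brownian rescaling multiplies $T$ by any positive constant, while preserving
$v$, $\gamma$ and the sign of the drift. We may therefore assume
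$\kappa_2/\kappa_1=4/5$. Then $1/\kappa_1=5v^2/4$ and
$\kappa_3/\kappa_1=16\gamma/(25v)$, so
\begin{align*}
\frac\gamma v\ge\frac{7-4\delta}3-\frac{25}{81}(1-\delta)^3v^2
\ge\frac{37}{16}-\frac3{10}v^2 .
\end{align*}
This is the second bound in (\ref{test}).
\end{proof}

If (\ref{test}) fails, the drift is negative somewhere below the exit threshold.
A confining state then has a stable equilibrium, since $B$ must have a local
maximum further to the left. If $b$ is also nonincreasing, as in
(\ref{linear}), then $b(y)<0$ and the state is noise-driven.

Every gamma distribution has $\gamma=2v$, so those with $v\le1$ violate
(\ref{test}). Gamma distributions are the customary fit to dominance times in
rivalry \citep{levelt67}, and \citet{cao16} have used the ratio $\gamma/v$ to
compare particular models. The inequality also fails for linear kinetics when
the exit threshold is far enough beyond a fixed entry point and equilibrium,
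since the normalized moments then approach those of an exponential law
\citep{nobile85}.

Reflected Brownian motion, which is a limit of models with $b\ge0$, shows how
much room there is in the constants. Started at $r\in[0,1)$, reflected at $0$
and stopped at $1$, it has cumulants $1-r^2$, $\frac23(1-r^4)$ and
$\frac{16}{15}(1-r^6)$. Hence $\gamma/v=9/5+4/(15v^4)$, and the constant $9/5$ is
optimal. At $v=1$ this example gives $\gamma=31/15\approx2.067$, compared with
our lower bound $2.0125$. We do not claim that the second bound in (\ref{test})
is optimal.

\section{Discussion}
\label{disc}

We have asked whether the durations of up and down states reveal what ends them,
in a hybrid model with unknown confining kinetics. A record at one input can
reveal a stable state, but it can never exclude one. Thus, when a fit to such a
record favors an oscillator, the conclusion rests in part on the assumed form of
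the kinetics. Records at three generic inputs remove this dependence within the
class (\ref{general}), and three is the smallest number that does so for every
confining model. The adaptation variable need not be measured, and the effect of
the input on the thresholds need not be calibrated.

These results have several limits. We used one slow variable, instantaneous
switching, and noise in the adaptation only. Durations are therefore independent,
so the model cannot produce the serial correlations studied by \citet{jercog17}.
Our twins alter $F_0$ and $F_1$ separately, and the deep wells constructed in
Theorem \ref{one} are narrow and close to the exit threshold. Prior knowledge of
the kinetics may exclude them. Corollary \ref{estimate} gives no rate of
convergence, and recovering fine features of the drift is likely to require many
transitions.

Several questions remain. If both states share a leak, so that $F_1-F_0$ is
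constant, their durations constrain one another, and fewer inputs might suffice.
With a sigmoidal firing rate, input changes the slow drift as well as the
thresholds. The durations then involve different Weyl functions, and our proof
does not apply. Finally, \citet{mk15} considered pairs of populations that
receive common noise. Our twins agree in the law of a single record, but need
not agree in the joint law of two. It would be interesting to know whether the
joint transitions of such a pair identify the mechanism without any change of
input.

\begin{thebibliography}{99}

\bibitem[Bal and Chou(2004)]{bal04}
Bal G, Chou T (2004) On the reconstruction of diffusions from first-exit time
distributions. Inverse Problems 20:1053--1065. arXiv:cond-mat/0310681.

\bibitem[Borg(1952)]{borg52}
Borg G (1952) Uniqueness theorems in the spectral theory of
$y''+(\lambda-q(x))y=0$. In: Proc 11th Scandinavian Congress of Mathematicians,
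pp 276--287.

\bibitem[Cao et~al.(2016)]{cao16}
Cao R, Pastukhov A, Mattia M, Braun J (2016) Collective activity of many bistable
assemblies reproduces characteristic dynamics of multistable perception.
J Neurosci 36:6957--6972.

\bibitem[Clark and Gesztesy(2003)]{clark03}
Clark S, Gesztesy F (2003) On Povzner--Wienholtz-type self-adjointness results for
matrix-valued Sturm--Liouville operators. Proc R Soc Edinburgh A 133:747--758.

\bibitem[Compte et~al.(2003)]{compte03}
Compte A, Sanchez-Vives MV, McCormick DA, Wang XJ (2003) Cellular and network
mechanisms of slow oscillatory activity ($<1$ Hz) and wave propagations in a
cortical network model. J Neurophysiol 89:2707--2725.

\bibitem[Cossart et~al.(2003)]{cossart03}
Cossart R, Aronov D, Yuste R (2003) Attractor dynamics of network UP states in the
neocortex. Nature 423:283--288.

\bibitem[Crum(1955)]{crum55}
Crum MM (1955) Associated Sturm--Liouville systems. Q J Math 6:121--127.

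\bibitem[Fok and Chou(2010)]{fok10}
Fok PW, Chou T (2010) Reconstruction of potential energy profiles from multiple
rupture time distributions. Proc R Soc A 466:3479--3499.

\bibitem[Gesztesy and Simon(1999)]{gs99}
Gesztesy F, Simon B (1999) On the determination of a potential from three spectra.
Amer Math Soc Transl Ser 2 189:85--92.

\bibitem[Gesztesy and Teschl(1996)]{gt96}
Gesztesy F, Teschl G (1996) On the double commutation method. Proc Amer Math Soc
124:1831--1840.

\bibitem[Hochstadt and Lieberman(1978)]{hochstadt78}
Hochstadt H, Lieberman B (1978) An inverse Sturm--Liouville problem with mixed
given data. SIAM J Appl Math 34:676--680.

\bibitem[Holcman and Tsodyks(2006)]{holcman06}
Holcman D, Tsodyks M (2006) The emergence of up and down states in cortical
networks. PLoS Comput Biol 2:e23.

\bibitem[Jercog et~al.(2017)]{jercog17}
Jercog D, Roxin A, Barth\'o P, Luczak A, Compte A, de la Rocha J (2017) UP-DOWN
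cortical dynamics reflect state transitions in a bistable network. eLife 6:e22425.

\bibitem[Levelt(1967)]{levelt67}
Levelt WJM (1967) Note on the distribution of dominance times in binocular rivalry.
Br J Psychol 58:143--145.

\bibitem[Levenstein et~al.(2019)]{levenstein19}
Levenstein D, Buzs\'aki G, Rinzel J (2019) NREM sleep in the rodent neocortex and
hippocampus reflects excitable dynamics. Nat Commun 10:2478.

\bibitem[Marchenko(1950)]{marchenko50}
Marchenko VA (1950) Certain problems in the theory of second-order differential
operators. Dokl Akad Nauk SSSR 72:457--460.

\bibitem[McCleney and Kilpatrick(2015)]{mk15}
McCleney Z, Kilpatrick ZP (2015) Entrainment in up and down states of neural
populations: non-smooth and stochastic models. arXiv:1504.06290.

\bibitem[Moreno-Bote et~al.(2007)]{moreno07}
Moreno-Bote R, Rinzel J, Rubin N (2007) Noise-induced alternations in an attractor
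network model of perceptual bistability. J Neurophysiol 98:1125--1139.

\bibitem[Nobile et~al.(1985)]{nobile85}
Nobile AG, Ricciardi LM, Sacerdote L (1985) Exponential trends of
Ornstein--Uhlenbeck first-passage-time densities. J Appl Probab 22:360--369.

\bibitem[Pivovarchik(1999)]{pivovarchik99}
Pivovarchik VN (1999) An inverse Sturm--Liouville problem by three spectra.
Integral Equations Operator Theory 34:234--243.

\bibitem[Sanchez-Vives and McCormick(2000)]{sanchez00}
Sanchez-Vives MV, McCormick DA (2000) Cellular and network mechanisms of rhythmic
recurrent activity in neocortex. Nat Neurosci 3:1027--1034.

\bibitem[Shpiro et~al.(2009)]{shpiro09}
Shpiro A, Moreno-Bote R, Rubin N, Rinzel J (2009) Balance between noise and
adaptation in competition models of perceptual bistability. J Comput Neurosci
27:37--54.

\bibitem[Steriade et~al.(1993)]{steriade93}
Steriade M, Nu\~nez A, Amzica F (1993) A novel slow ($<1$ Hz) oscillation of
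neocortical neurons in vivo: depolarizing and hyperpolarizing components.
J Neurosci 13:3252--3265.

\bibitem[Teschl(2014)]{teschl14}
Teschl G (2014) Mathematical Methods in Quantum Mechanics, 2nd edn. American
Mathematical Society, Providence.

\end{thebibliography}
\end{document}
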